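# Granger Causality Without a Common Clock: Conditions for the Exact Reconstruction of Networks With Feedback Loops

Claude

*Autonomous unpublished manuscript*

***Abstract*—Granger causality and its extensions infer the direction of a link from the order in which samples occur. They can fail when each node is recorded with its own unknown time offset. We show that this order is not needed for large classes of stationary feedback networks with independent noises and all nodes measured. The principal result concerns ergodic continuous-time networks of first-order nonlinear nodes with restoring drifts and white noise, coupled by nonlinear links with fading memory and no direct feedthrough. Under regularity conditions, the law of the unsynchronized records determines the node dynamics, the noise intensities, the directed graph and, up to retiming, every coupling. This holds for every such network, with no faithfulness, genericity or sparsity assumption. Direct feedthroughs are allowed if the node dynamics are known. In discrete time, a nonlinear network with a delay in every loop is determined up to retiming if its noise entropies are known or equal. For linear networks with approximately known noise levels, a polynomial number of Wiener filters recovers the directed graph. For well-conditioned Gaussian autoregressions with equal noise variances, bounded gains, lags and offsets, and leading link coefficients at least $\beta$, the optimal sample size is of order $\beta^{-4}\log n$.**

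***Index Terms*—Granger causality, network reconstruction, stochastic processes, synchronization, system identification.**

## NOTATION

- $y_j$, $j=1,\dots,n$: Node processes.
- $x_j(t)=y_j(t-\tau_j)$: Record of node $j$, with unknown constant offset $\tau_j$.
- $s\vee\tilde s$: Componentwise maximum of two vectors.
- $h(\cdot\mid\cdot)$: Conditional entropy, discrete or differential.
- $\mathrm{KL}(\cdot\|\cdot)$: Relative entropy.
- $\Phi$: Power spectral density of $x$.
- $z^{-1}$: Delay operator.

## I. INTRODUCTION

A basic problem in system identification is to find which components of a network act on which others, using passive observations only. Granger causality [1] solves it when all links are strictly causal [2], [3]. Dimovska and Materassi [4] weakened this requirement to *recursiveness*, namely one delay in each loop. Their Mixed Delay (MD) algorithm recovers the skeleton of a linear network with no false positives. Under faithfulness assumptions, false negatives disappear and further links can be oriented [5], [6].

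All these methods rely on a common clock. In practice, sensors have different latencies and records are dated separately. In functional neuroimaging, differences in latency can reverse the inferred direction of a link [7]. Corrupted time stamps also create spurious links [8]. As Section V shows, a single late sensor destroys the guarantee of [4].

Some methods tolerate offsets. Noncausal Wiener filtering gives an undirected graph that also joins coparents [2]. For Hawkes processes, one can estimate the offsets together with the model [9] or use integrated cumulants [10]. The closest work identifies *acyclic* models from equal noise variances [11], [12], entropy conditions [13], or equal noise spectra [14]. The criterion of [14] is unaffected by offsets. These arguments remove a source or a sink and proceed by induction. A feedback network need have neither, and without a clock there is no known past on which to condition first.

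In this article we give conditions under which *every* network in a class, feedback loops included, is determined by its unsynchronized records. The argument compares two candidate clocks through their componentwise maximum. Under the combined clock, each node has at most the information it had under one of the candidates. Yet the total entropy rate does not depend on the clock. If the candidates assign the same noise entropy to each node, no information can have been lost, and they describe the same network. In continuous time, we show that the corresponding number for each node can be extracted from the records. This gives a theorem that needs no side information.

Several ingredients are classical. Retiming comes from circuit design [15], and chain rules along interleaved sequences appear in multiterminal source coding [16]. The combination of monotonicity with a conservation law follows Crandall and Tartar [17]. The function $f^2+f'$ used below is the Onsager–Machlup potential [18].

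Section II introduces the models, and Section III contains the identifiability theorems. Section IV gives an algorithm for linear networks and its sample complexity. Section V works out two examples, and Section VI concludes.

## II. PRELIMINARY NOTIONS

Offsets are integers in discrete time and real numbers in continuous time. Delaying $y_j$ and reducing $\tau_j$ by the same amount leaves the records unchanged. This operation, called *retiming*, moves delay between the incoming and outgoing links of a node. It preserves the directed graph and the total delay of each loop. We say that two networks *coincide up to retiming* if their node equations are identical when written in terms of the records.

### A. Schedules

*Definition 1 (Schedule):* A schedule is a vector $s\in\mathbb R^n$. It gives the sample $x_i(t)$ the *stamp* $t+s_i$. The *past* $P_j(s)$ of node $j$ is the set of samples, other than $x_j(0)$, whose stamp is at most $s_j$. In discrete time, $s$ is *tie-free* if $s_i-s_j\notin\mathbb Z$ for $i\ne j$.

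Adding a constant to all entries of $s$ does not change any past.

*Lemma II.1:* If $m\ge s$ componentwise and $m_j=s_j$, then $P_j(m)\subseteq P_j(s)$. In particular, each $P_k(s\vee\tilde s)$ is contained in $P_k(s)$ or in $P_k(\tilde s)$. It is contained in both if $s_k=\tilde s_k$.

*Proof:* If $t+m_i\le m_j$, then $t+s_i\le m_j=s_j$. ■

### B. Generative Models in Discrete Time

*Definition 2 (Recursive network):* Let $y$ be a stationary process that is either finite-valued, or real-valued with finite variances, finite-dimensional densities and finite differential entropy rate. A recursive network for $y$ consists of distinct ranks $\rho_j\in\{1,\dots,n\}$ and *kernels* $p_j$. The kernel $p_j$ is the conditional density of $y_j(t)$ given all samples before time $t$ and the samples at time $t$ of lower rank. The *noise entropy* of node $j$ is $\eta_j=-E\log p_j$.

For example, suppose that $y_j(t)=F_j(\text{parent samples})+e_j(t)$, that every loop has a delay, and that each noise sample is independent of everything preceding it. Then $\eta_j=h(e_j(0))$.

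In terms of the records, $p_j$ is the conditional density of $x_j(0)$ given $P_j(s^\circ)$, for the tie-free schedule

$$s^\circ_j=-\tau_j-\frac{n-\rho_j}{n}.\tag{1}$$

*Observation 1:* Conversely, every tie-free schedule defines a recursive network with the same records, whose kernels are the corresponding conditional densities. Recursiveness alone therefore says nothing about the clock.

We also use the linear dynamic influence models (LDIMs) of [4].

*Definition 3 (Recursive LDIM):* A recursive LDIM is a system $y=H(z)y+e$ with the following properties.

1. $H$ and $(I-H)^{-1}$ are rational, causal and stable.
2. The $e_j$ are zero-mean, wide-sense stationary and mutually uncorrelated, with rational spectra that are positive on the unit circle.
3. Every loop, including every self-loop, contains a strictly causal transfer function.

There is a link $i\to j$, for $i\neq j$, if $H_{ji}\ne0$.

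Let $G_j$ be the minimum-phase noise filter of $e_j$ with $G_j(\infty)=1$, and define

$$A_{ji}(z)=z^{\tau_i-\tau_j}\,G_j(z)^{-1}\,(I-H(z))_{ji},\qquad \epsilon=A(z)x.\tag{2}$$

The samples of $\epsilon$ are mutually orthogonal. We call $\sigma_j^2=E\epsilon_j(0)^2$ the *noise level* of node $j$. We have $A_{jj}=1+\text{older lags}$, and for each link

$$A_{ji}=-g_{ji}z^{-d_{ji}}+\text{older lags}.$$

Here $g_{ji}$ is the first nonzero impulse response coefficient of $H_{ji}$. The *apparent delay* $d_{ji}$ is the true delay plus $\tau_j-\tau_i$, and it may be negative.

### C. Generative Models in Continuous Time

Fix $\lambda>0$. Let $\mathcal C$ be the space of continuous paths $\psi:(-\infty,0]\to\mathbb R^n$ with $e^{\lambda r}|\psi(r)|\to0$ as $r\to-\infty$, normed by $\sup_r e^{\lambda r}|\psi(r)|$. Write $y^t(r)=y(t+r)$.

*Definition 4 (Diffusion network):* A diffusion network is a stationary ergodic process with continuous paths that satisfies

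$$dy_j=\big[f_j(y_j(t))+u_j(y^t)\big]dt+\sigma_j\,dW_j,\qquad \sigma_j>0,\tag{3}$$

where $W$ is a standard $n$-dimensional Brownian motion for the filtration of $y$. We require the following.

1. $f_j$ is $C^2$, and $f_j,f_j',f_j''$ have polynomial growth.
2. The coupling $u_j:\mathcal C\to\mathbb R$ is Lipschitz and does not depend on the $j$th component of the path.
3. $\sup_{0\le t\le1}|y(t)|$ has finite moments of all orders.

Moving a constant into $f_j$, we normalize $E\,u_j(y^0)=0$. There is a link $i\to j$ if $u_j$ depends on the $i$th component.

*Definition 5:* A diffusion network is *restoring* if each $f_j(w)\to\mp\infty$ as $w\to\pm\infty$. It is *dispersive* if there is a constant $K$ such that, for all $j$, $\psi$ and $\tilde\psi$,

$$|u_j(\psi)-u_j(\tilde\psi)|\le K\int_{-\infty}^0e^{\lambda r}|\psi(r)-\tilde\psi(r)|\,dr.\tag{4}$$

Condition (4) expresses the absence of direct feedthrough in the couplings. For small $\lambda$, it holds for stable strictly proper rational links with arbitrary transport delays, preceded and followed by Lipschitz nonlinearities. Definition 4 alone also allows $u_j$ to depend directly on values $y_i(t-d)$ with $d\ge0$. Decreasing $\lambda$ preserves all the conditions, so we use the same $\lambda$ when comparing two networks.

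We need two standard facts [19, Ch. 7], [20].

*Proposition II.2:* Let $X(t)=X(0)+\int_0^tb(r)\,dr+W(t)$ on $[0,T]$. Assume that $X(0)$ is deterministic, and that $W$ is a standard Brownian motion for a filtration in which $b$ is progressively measurable. Let $\mathbb W$ be the Wiener measure started at $X(0)$.

a) Suppose $b$ is a nonanticipative functional of $X$ with $\int_0^T|b|^2dt<\infty$ along every continuous path. Then the law of $X$ is equivalent to $\mathbb W$, with density $\exp(\int b\cdot dX-\frac12\int|b|^2dt)$.

b) If $E\int_0^T|b|^2dt<\infty$, then

$$\mathrm{KL}(\text{law of }X\,\|\,\mathbb W)=\tfrac12\,E\int_0^T\big|E[b(t)\mid X(r),\,r\le t]\big|^2dt.$$

## III. MAIN RESULTS

*Problem:* Given the law of the records, with all offsets unknown, determine the network up to retiming.

We first show that one number per node suffices in discrete time (Theorem III.2). We then remove this side information for diffusion networks (Theorem III.3). Finally, for LDIMs we obtain a test for the correct schedules (Theorem III.9), which leads to the algorithm.

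### A. Replacing the Clock by One Number per Node

Let $h_j(s)=h(x_j(0)\mid P_j(s))$, and let $\bar h$ be the entropy rate of $y$.

*Lemma III.1 (Conservation):* For every schedule, $\sum_jh_j(s)\le\bar h$. Equality holds if $s$ is tie-free.

*Proof:* Let $s$ be tie-free, and let $J_s(T)$ be the joint entropy of the samples with stamps in $[0,T)$, for integer $T$. Apply the chain rule in order of stamps. Conditional entropies given increasing finite pasts converge to the conditional entropy given their union [21]. Hence $J_s(T)/T\to\sum_jh_j(s)$.

Take an integer $c\ge\|s-s^\circ\|_\infty$. The block $[0,T)$ of either schedule lies in the block $[-c,T+c)$ of the other, which has $2cn$ more samples. Subadditivity gives

$$J_s(T+2c)\le J_{s^\circ}(T)+O(1),\qquad J_{s^\circ}(T+2c)\le J_s(T)+O(1).$$

So the two limits agree, and the limit for $s^\circ$ is $\bar h$.

If $s$ has ties, a small tie-free perturbation can only shrink each past, and thus can only increase each $h_j$. ■

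*Theorem III.2 (Reconstruction from noise entropies):* Let two recursive networks, with arbitrary offsets, produce records with the same law. Write their kernels $p_j,\tilde p_j$ as conditional densities of $x_j(0)$, and let $\eta_j,\tilde\eta_j$ be their noise entropies. Then, for every $j$,

$$E\int\Big(\sqrt{p_j}-\sqrt{\tilde p_j}\Big)^2\le2\sum_{k=1}^n|\eta_k-\tilde\eta_k|.\tag{5}$$

In particular, the kernels agree almost surely if $\eta=\tilde\eta$. This holds whenever, within each network, all nodes have the same noise entropy.

*Proof:* Let $s,\tilde s$ be the schedules (1) of the two networks. By Lemma III.1, $\sum_k\eta_k=\sum_k\tilde\eta_k=\bar h$. This gives the last statement, and also

$$D:=\tfrac12\sum_k|\eta_k-\tilde\eta_k|=\bar h-\sum_k\min(\eta_k,\tilde\eta_k).$$

Fix $j$, add a constant to $\tilde s$ so that $\tilde s_j=s_j$, and put $m=s\vee\tilde s$. Lemma II.1 gives $h_k(m)\ge\min(\eta_k,\tilde\eta_k)$ for every $k$. Since $\sum_kh_k(m)\le\bar h$, it follows that

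$$h_j(m)\le\min(\eta_j,\tilde\eta_j)+D.$$

Let $q$ be the conditional density of $x_j(0)$ given $P_j(m)$. This past lies in both $P_j(s)$ and $P_j(\tilde s)$. Therefore

$$E\,\mathrm{KL}(p_j\|q)=h_j(m)-\eta_j\le D,\qquad E\,\mathrm{KL}(\tilde p_j\|q)=h_j(m)-\tilde\eta_j\le D.$$

Now $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$. By the triangle inequality, the left side of (5) is at most $4D$. ■

The constant in (5) depends neither on $n$ nor on the offsets. Suppose in addition that the kernels have finite memory and all finite-dimensional densities are positive. Then kernels that agree almost surely agree almost everywhere as functions. They depend on the same nodes, so the directed graphs coincide.

### B. Reconstruction With No Side Information

*Theorem III.3 (Reconstruction of diffusion networks):* Let two diffusion networks $(f,u,\sigma)$ and $(\tilde f,\tilde u,\tilde\sigma)$, with arbitrary real offsets, produce records with the same law. Assume that either

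a) both networks are restoring and dispersive; or

b) $f_j-\tilde f_j$ is constant for every $j$.

Then $\sigma=\tilde\sigma$ and $f=\tilde f$, and the networks coincide up to retiming. In particular, they have the same directed graph.

The quadratic variation of $x_j$ determines $\sigma_j$. Thus $\sigma=\tilde\sigma$, and after rescaling we take $\sigma_j=1$. Let $B_j(t)$ be the drift of the record $x_j$ at time $t$, that is, the bracket in (3) at time $t-\tau_j$. By Definition 4, it is continuous in $t$, both almost surely and in mean square.

The proof rests on three propositions. The first recovers the node dynamics.

*Proposition III.4:* Among restoring and dispersive diffusion networks, the law of the records determines every $f_j$.

*Proof:* See Appendix A. ■

The second recovers the mean square of each drift, which takes the role of the noise entropy.

*Proposition III.5:* In every diffusion network, as $\varepsilon\downarrow0$,

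$$E\big(x_j(\varepsilon)-x_j(0)\big)^2=\varepsilon+\varepsilon^2\big[EB_j(0)^2+Ef_j'(x_j(0))\big]+o(\varepsilon^2).$$

*Proof:* See Appendix B. ■

The third shows that these $n$ numbers determine the drifts.

*Proposition III.6:* Let two diffusion networks produce records with the same law, and regard their drifts as functionals of the records. If $EB_k(0)^2=E\tilde B_k(0)^2$ for all $k$, then $B_j(0)=\tilde B_j(0)$ almost surely for all $j$.

*Proof:* Let $s=-\tau$ and $\tilde s=-\tilde\tau$. Fix $j$, add a constant to $\tilde s$ so that $\tilde s_j=s_j$, and put $m=s\vee\tilde s$. Let $\mathcal P_k(t)$ be the $\sigma$-field generated by the samples $x_i(r)$ with $r+m_i\le t+m_k$. Taking progressively measurable versions, define

$$\hat B_k(t)=\begin{cases}E[B_k(t)\mid\mathcal P_k(t)]&\text{if }m_k=s_k,\\ E[\tilde B_k(t)\mid\mathcal P_k(t)]&\text{if }m_k=\tilde s_k.\end{cases}$$

When both cases apply, either may be chosen. Conditional expectation is an orthogonal projection, so the hypothesis gives

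$$E\hat B_k(0)^2\le EB_k(0)^2\quad\text{for every }k.\tag{6}$$

By Lemma II.1, $\mathcal P_k(t)$ is contained in the past of $x_k(t)$ in the chosen network. It also contains the past of $x_k$ itself. By the tower property, $x_k-\int\hat B_k$ has martingale increments for $\mathcal P_k(\cdot)$.

Put $X_k(t)=x_k(t-m_k)$. For every $k$, $\mathcal P_k(t-m_k)$ is the natural filtration of $X$. The components of $X$ are time shifts of the independent Brownian motions $W_k$, plus absolutely continuous terms. Their covariation matrix is thus $tI$. By Lévy's characterization, $X$ is a standard Brownian motion plus the integral of the drift $(\hat B_k(t-m_k))_k$.

Let $I_X(T)$ be the relative entropy of the increments of $X$ on $[0,T]$ with respect to Wiener measure. Define $I_y(T)$ likewise for the first network. Proposition II.2(b) and Jensen's inequality give

$$I_X(T)\le\frac T2\sum_kE\hat B_k(0)^2.\tag{7}$$

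By ergodicity, $y(0)-Ey(0)=\lim_{T\to\infty}T^{-1}\int_{-T}^0(y(0)-y(r))\,dr$. So the drift of $y$ at time $0$ is a function of the past increments of $y$. Proposition II.2(b), stationarity and martingale convergence then give

$$\lim_{T\to\infty}\frac{I_y(T)}T=\frac12\sum_kEB_k(0)^2.\tag{8}$$

Let $c=\|m-s\|_\infty$. The increments of $y$ on $[c,T-c]$ are obtained from those of $X$ on $[0,T]$ by shifting and restricting each component. This map sends Wiener measure to Wiener measure. The data processing inequality yields $I_y(T-2c)\le I_X(T)$. With (7) and (8), this forces equality in (6) for every $k$.

For $k=j$ both choices were allowed. Hence both $B_j(t)$ and $\tilde B_j(t)$ equal their projections on $\mathcal P_j(t)$, and both are drifts of $x_j$ in this filtration. The integral of their difference is a continuous martingale of finite variation, so it vanishes. Continuity gives $B_j(0)=\tilde B_j(0)$. ■

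*Proof of Theorem III.3:* By Proposition III.4, a) implies b). Under b), Proposition III.5 gives $EB_k(0)^2=E\tilde B_k(0)^2$ for all $k$. Proposition III.6 then gives $B_j(0)=\tilde B_j(0)$ almost surely. Taking means and using $Eu_j=E\tilde u_j=0$ shows that the constant $f_j-\tilde f_j$ is zero.

For large $t$, both $B_j(0)$ and $\tilde B_j(0)$ are continuous functions of $y^t\in\mathcal C$. To see that they agree on every path, it remains to show that $y^0$ has full support in $\mathcal C$.

Fix $\psi\in\mathcal C$ and $\varepsilon>0$. For large $T$, the event $\sup_{r\le-T}e^{\lambda r}|y(r)-\psi(r)|<\varepsilon$ has positive probability. Given the past at time $-T$, the law of $y$ on $[-T,0]$ is equivalent to Wiener measure, by Proposition II.2(a). On that event, the same inequality therefore holds on $[-T,0]$ with positive conditional probability. ■

### C. Test for the Correct Schedules of an LDIM

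Consider a recursive LDIM. The *slack* of a link $i\to j$ under $s$ is $d_{ji}+s_j-s_i$. A schedule is *valid* if all slacks are positive. The schedule (1) is valid when the ranks follow the direction of the direct feedthroughs.

Let $v_j(s)$ be the error variance of the Wiener filter estimating $x_j(0)$ from $P_j(s)$. Define

$$\gamma_{kj}=\frac{g_{kj}^2\,\sigma_j^2}{\sigma_k^2},\qquad\gamma_j=\min_{k:\,j\to k}\gamma_{kj},$$

with $\gamma_j=\infty$ if $j$ has no children.

*Proposition III.7:*

a) If $s$ is valid, the error of this filter is $\epsilon_j(0)$. In particular, $v_j(s)=\sigma_j^2$.

b) If all slacks are nonnegative and the link $j\to k$ has slack zero, then $v_j(s)\le\sigma_j^2/(1+\gamma_{kj})$.

*Proof:* In both cases, (2) shows that $\epsilon_j(0)-x_j(0)$ lies in the closed span of $P_j(s)$.

a) Since $H(\infty)$ is nilpotent, $(I-H)^{-1}=\sum_{r\ge0}H^r$ as a formal power series in $z^{-1}$. Thus $x_i(t)$ is a combination of $\epsilon_i(t)$ and of noise samples with strictly smaller stamps. No sample in $P_j(s)$ involves $\epsilon_j(0)$, which is therefore orthogonal to $P_j(s)$.

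b) Every sample in the expression (2) for $\epsilon_k(d_{kj})$ has stamp at most $s_j$. Among them, $x_j(0)$ has coefficient $-g_{kj}$. So, for any $\alpha$, the variable

$$(1-\alpha)\,\epsilon_j(0)-\frac{\alpha}{g_{kj}}\,\epsilon_k(d_{kj})\tag{9}$$

is the error of a linear estimate of $x_j(0)$ from $P_j(s)$. Its variance is $\sigma_j^2[(1-\alpha)^2+\alpha^2/\gamma_{kj}]$. Take $\alpha=\gamma_{kj}/(1+\gamma_{kj})$. ■

Part b) only concerns the boundary of the set of valid schedules. The next lemma shows that this is enough. Call functions $w_1,\dots,w_n$ of the schedule *monotone* if $P_j(s)\subseteq P_j(\tilde s)$ implies $w_j(s)\ge w_j(\tilde s)$.

*Lemma III.8:* Let $w$ be monotone, and let $\theta\in\mathbb R^n$. Assume that

1. $w(s)\ge\theta$ for every valid $s$;
2. $w_j(s)<\theta_j$ whenever all slacks are nonnegative and a link leaving $j$ has slack zero.

Then $w(s)\ge\theta$ if and only if $s$ is valid.

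*Proof:* Suppose that $w(s)\ge\theta$ and $s$ is not valid. Let $s^\circ$ be valid, and put $s^\mu=s\vee(s^\circ+\mu\mathbf 1)$. By Lemma II.1, $w(s^\mu)\ge\theta$ for every real $\mu$. The smallest slack of $s^\mu$ is continuous in $\mu$. It is positive for large $\mu$ and nonpositive for very negative $\mu$. So it vanishes for some $\mu$, contradicting assumption 2. ■

*Theorem III.9 (Schedule test):* Consider a recursive LDIM with arbitrary offsets, and thresholds that satisfy

$$\frac{\sigma_j^2}{1+\gamma_j}<\theta_j\le\sigma_j^2,\qquad j=1,\dots,n.\tag{10}$$

A schedule is valid if and only if $v_j(s)\ge\theta_j$ for all $j$. Consequently, $\Phi$ and $\theta$ determine $A$, the directed graph, the apparent delays, and the transfer functions

$$z^{\tau_i-\tau_j}\frac{H_{ji}}{1-H_{jj}}=-\frac{A_{ji}}{A_{jj}},\qquad i\ne j.$$

*Proof:* Apply Lemma III.8 to $w=v$, using Proposition III.7. For any schedule that passes the test, the estimation errors are the $\epsilon_j(0)$. Since $\Phi$ is positive definite on the unit circle, their expansions in the samples of $x$ are unique. These expansions are the rows of $A$. ■

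The factor $1-H_{jj}$ is unavoidable, since a self-loop can be traded for noise color even when the clock is known.

*Corollary III.10:* Within each of the following classes of recursive LDIMs, $\Phi$ determines $A$ and the directed graph of every member.

a) The noise levels are given.

b) The noise levels are equal, with unknown value.

c) The noises are white with unknown variances, there are no self-loops, and the links leaving each node have a common zero on the unit circle.

*Proof:* It suffices to find the levels and take $\theta_j=\sigma_j^2$.

In b), $\det A$ and its inverse are causal and stable, and $\det A(\infty)=1$. Jensen's formula gives $\frac1{2\pi}\int_{-\pi}^{\pi}\log\det\Phi\,d\omega=\sum_j\log\sigma_j^2$.

In c), $(\Phi^{-1})_{jj}=\sigma_j^{-2}+\sum_k|H_{kj}|^2\sigma_k^{-2}$. Its minimum over the unit circle is $\sigma_j^{-2}$. ■

## IV. SYNCHRONIZATION ALGORITHM TO RECOVER RECURSIVE NETWORKS

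If a node is predicted better than its noise level allows, its predictor is using the node's own effects. The node should then be scheduled earlier. The following algorithm repeats this correction.

**Synchronize**$(x,\theta)$

0. Set $s=0$.
1. While some node $j$ has $v_j(s)<\theta_j$, choose one and replace $s_j$ by $s_j-1/n$.
2. For each $j$, compute the Wiener filter estimating $x_j(0)$ from $P_j(s)$.
3. For $i\ne j$, draw the link $i\to j$ if the component of this filter on $x_i$ is nonzero.

*Proposition IV.1:* Consider a recursive LDIM with offsets in $\{0,\dots,L\}$ and thresholds satisfying (10). The algorithm stops after fewer than $n^2(L+1)$ moves and returns the exact directed graph.

*Proof:* The valid schedule (1) lies in $\frac1n\mathbb Z^n$ and satisfies $-(L+1)<s^\circ_j\le0$. Initially $s\ge s^\circ$. If $s\ge s^\circ$ and $s_j=s^\circ_j$, Lemma II.1 gives $v_j(s)\ge v_j(s^\circ)\ge\theta_j$, so $j$ is not moved. Thus $s\ge s^\circ$ throughout, and each node moves fewer than $n(L+1)$ times. The final schedule is valid by Theorem III.9. ■

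The algorithm computes $O(n^3(L+1))$ Wiener filters, whatever the degrees of the graph, and it does not need to know $L$. It also works with finite data.

*Theorem IV.2 (Sample complexity):* Consider the Gaussian recursive LDIMs with offsets in $\{0,\dots,L\}$ such that

1. the noises are white, with a common unknown variance;
2. $H$ is a polynomial in $z^{-1}$ of degree at most $p$;
3. the absolute values of the coefficients in each row of $I-H$ sum to at most $R$;
4. $|g_{ji}|\ge\beta$ for every link, where $0<\beta\le1/2$;
5. $\kappa^{-1}I\preceq\Phi\preceq\kappa I$ on the unit circle.

a) Let $N=2(p+L)$. There is an algorithm that, given these constants, recovers the directed graph and all apparent delays with probability at least $1-\delta$ from $T+2N$ consecutive samples, provided

$$T\ge C\,R^4\kappa^4\beta^{-4}\log\frac{n(2N+1)}{\delta}.$$

Here $C$ is an absolute constant. The algorithm solves convex quadratic programs whose number and size are polynomial in $n,p,L,\kappa$ and $1/\beta$.

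b) Let $n\ge4$, $p=L=1$, $R=2$ and $\kappa=4$. Every estimator of the directed graph from $T$ consecutive samples has worst-case error probability at least

$$1-\frac{T\beta^4/2+\log2}{\log\lfloor n/2\rfloor}.$$

*Proof:* See Appendix C. ■

## V. EXAMPLES

Consider a ring of $n\ge4$ nodes,

$$y_j(t)=a\,y_{j-1}(t-1)+e_j(t),\qquad y_0:=y_n,\quad0<|a|<1,$$

with independent white Gaussian noises of unit variance. Let node 1 be recorded two steps late, and the others on time. Direct substitution gives

$$x_1(t)=\frac{a}{1+a^2}\big[x_n(t-3)+x_2(t-1)\big]+\frac{e_1(t-2)-a\,e_2(t-1)}{1+a^2},$$

$$x_2(t)=a^2x_n(t-2)+\big[a\,e_1(t-1)+e_2(t)\big].$$

The other equations are unchanged. The new noises are white and mutually uncorrelated, so this is again a strictly causal LDIM.

Granger causality returns this second network. It reverses $1\to2$, creates $n\to2$, and places node 1 outside the loop. The MD algorithm also reports the false link between $n$ and $2$. Indeed, the mediating sample $y_1(t-1)=x_1(t+1)$ belongs to none of its conditioning sets, and $x_n(t-2)$ always receives the coefficient $a^2$.

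For the ring, $\gamma_j=a^2$. The algorithm of Section IV therefore returns the true graph for any thresholds in $(1/(1+a^2),1]$. The false network has noise levels $1/(1+a^2),\,1+a^2,\,1,\dots,1$. It passes the test when $\theta_1=1/(1+a^2)$, so the lower bound in (10) cannot be relaxed.

As a second example, take the four-node benchmark of [4, Sec. V], which has loops, self-loops and direct feedthroughs. Its noise levels are $(0.16,0.09,0.16,0.09)$, and its coefficients give $\gamma\approx(0.16,0.114,0.64,0.069)$. Any thresholds with $0.94\,\sigma_j^2\le\theta_j\le\sigma_j^2$ satisfy (10). From the exact spectrum, all six links are then recovered and oriented, whatever the offsets.

## VI. CONCLUSION

For restoring and dispersive diffusion networks, unsynchronized records determine the whole network up to retiming, with no exceptional parameter values. For discrete-time recursive networks, one noise entropy per node replaces the clock. In the linear case, approximate noise levels and polynomially many Wiener filters suffice.

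These results assume stationarity, constant offsets, independent noises and no hidden nodes. The nonlinear theorems concern identifiability and give no finite-sample guarantee. We have not determined whether Theorem III.3(a) remains true when unknown node dynamics and couplings with direct feedthrough occur together.

## APPENDIX

### A. Proof of Proposition III.4

The idea is to measure the relative entropy cost of holding one record near a level $w$ for a short time. This cost does not depend on the offsets.

Fix $j$ and write $f=f_j$, with primitive $F$. By stationarity, we may assume $\tau_j=0$. Fix $w\in\mathbb R$ and a $C^1$ function $\phi:\mathbb R\to[0,1]$ supported in $[0,1]$. Let $\Psi$ add to the $j$th component of a path the pulse

$$a(t)=c\,\phi(t/\varepsilon),\qquad c=w-y_j(0).$$

The map $\Psi$ is invertible and commutes with time shifts of the other components. Therefore

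$$K_\varepsilon:=\mathrm{KL}(\text{law of }\Psi x\,\|\,\text{law of }x)=\mathrm{KL}(\text{law of }\Psi y\,\|\,\text{law of }y).$$

The processes $\Psi y$ and $y$ agree up to time $0$. Given that past, Proposition II.2(a) applies to both. Along $\Psi y$, the difference $\Delta$ of their drift functionals has components

$$\Delta_j=\dot a+f(y_j)-f(y_j+a),\qquad\Delta_k=u_k(y^t)-u_k((\Psi y)^t)\quad(k\ne j).$$

The log-likelihood ratio up to time $T$ is $\int_0^T\Delta\cdot dW+\frac12\int_0^T|\Delta|^2dt$. By (4), $|\Delta_k(t)|\le K|c|\,\varepsilon\,e^{-\lambda(t-\varepsilon)}$ for $k\ne j$. Taking expectations and letting $T\to\infty$ gives

$$2K_\varepsilon=E\int_0^\varepsilon\big[\dot a+f(y_j)-f(y_j+a)\big]^2dt+O(\varepsilon^2).\tag{11}$$

To treat the cross term, define

$$S(v,a)=af(v)-F(v+a)+F(v).$$

Then $S_a=f(v)-f(v+a)$ and $S(v,0)=0$. The process $S(y_j(t),a(t))$ vanishes at $t=0$ and $t=\varepsilon$. Itô's formula gives

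$$2E\int_0^\varepsilon\dot a\,S_a\,dt=-E\int_0^\varepsilon\big(2B_jS_v+S_{vv}\big)dt.$$

The growth and moment conditions of Definition 4 justify taking expectations. They also justify the two uses of dominated convergence below.

Write $v=y_j(0)$ and $B=B_j(0)$, and set

$$q(a)=\big(f(v+a)-f(v)\big)^2-2B\,S_v(v,a)-S_{vv}(v,a).$$

From (11) and the continuity of the paths,

$$\lim_{\varepsilon\downarrow0}\frac1\varepsilon\Big[2K_\varepsilon-E\int_0^\varepsilon\dot a^2dt\Big]=\int_0^1E\,q(c\,\phi(r))\,dr.$$

The left side depends only on the law of the records. Letting $\phi\to1$ on $(0,1)$, we see that this law determines $E\,q(w-v)$ for every $w$.

We have $S_v=af'(v)-f(v+a)+f(v)$ and $S_{vv}=af''(v)-f'(v+a)+f'(v)$. Substituting $a=w-v$ gives

$$E\,q(w-v)=f(w)^2+f'(w)+2f(w)\,E[B-f(v)]-w\,E[2Bf'(v)+f''(v)]+C_0,$$

where $C_0$ does not depend on $w$. The first expectation on the right is $Eu_j=0$. The second vanishes by Itô's formula, because $Ef(y_j(t))$ is constant. Thus the records determine $f^2+f'$ up to an additive constant.

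If $\tilde f$ belongs to another such network with the same records, then $f^2+f'-\tilde f^2-\tilde f'$ is a constant $C_1$. Equivalently,

$$\frac{d}{dw}\Big[(f-\tilde f)\,e^{F+\tilde F}\Big]=C_1\,e^{F+\tilde F}.$$

Both networks are restoring, so $e^{F+\tilde F}$ decays at least exponentially, while $f-\tilde f$ grows at most polynomially. Integrating over $\mathbb R$ gives $C_1=0$. The bracket is then constant and vanishes at infinity. Hence $f=\tilde f$. ■

### B. Proof of Proposition III.5

Take $\tau_j=0$ and $W(0)=0$, so that $x_j(\varepsilon)-x_j(0)=W_j(\varepsilon)+\int_0^\varepsilon B_j\,dt$. The drift is adapted and continuous in mean square. The second moment of the increment is therefore

$$\varepsilon+\varepsilon^2EB_j(0)^2+2\int_0^\varepsilon E[W_j(t)B_j(t)]\,dt+o(\varepsilon^2).$$

Itô's formula gives $E[W_j(t)f_j(y_j(t))]=t\,Ef_j'(y_j(0))+O(t^{3/2})$.

Let $\bar y$ equal $y$ up to time $0$, and $y(0)+W$ afterward. Since $u_j$ ignores the $j$th component, $u_j(\bar y^t)$ is independent of $W_j(t)$. Since $u_j$ is Lipschitz, $u_j(y^t)-u_j(\bar y^t)$ has $L^2$ norm $O(t)$. Hence $E[W_j(t)u_j(y^t)]=O(t^{3/2})$. Integrating these two estimates proves the claim. ■

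### C. Proof of Theorem IV.2

*a)* Let $\Gamma$ be the covariance matrix of the samples $x_i(t)$ with $|t|\le N$. Let $\hat\Gamma$ be the average of the corresponding outer products over $T$ consecutive windows. Put $\xi=\beta^2/(16\kappa)$.

A sum or difference of two shifted records has spectrum at most $4\kappa$. So $T$ consecutive values of it form a Gaussian vector whose covariance has norm at most $4\kappa$. By the Hanson–Wright inequality [22], their mean square deviates from its expectation by more than $r\le\kappa$ with probability at most $2e^{-cTr^2/\kappa^2}$, for an absolute $c>0$. Polarization and a union bound show that, with probability at least $1-\delta$, every entry of $\hat\Gamma-\Gamma$ is at most $\xi/(4R^2)$ in modulus. On this event,

$$|a^\top(\hat\Gamma-\Gamma)a|\le\xi\quad\text{whenever }\|a\|_1\le2R.\tag{12}$$

Let $\hat v_j(s)$ be the minimum of $a^\top\hat\Gamma a$ over the vectors with $\|a\|_1\le2R$ that have coefficient $1$ on $x_j(0)$ and are otherwise supported on $P_j(s)$. These functions are monotone. By assumption 5, the common noise level satisfies $\kappa^{-1}\le\sigma^2\le\kappa$.

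If $s$ is valid, Proposition III.7(a) and (12) give $\hat v_j(s)\ge\sigma^2-\xi$.

Now suppose that all slacks are nonnegative and $j\to k$ has slack zero. The coefficient vector of (9) is supported in the window. Its $\ell_1$ norm is at most $3R/2$, because $\alpha/|g_{kj}|=|g_{kj}|/(1+g_{kj}^2)\le1/2$. Therefore

$$\hat v_j(s)\le\frac{\sigma^2}{1+\beta^2}+\xi\le\sigma^2-7\xi.$$

By Lemma III.8, every schedule with $\hat v_j(s)\ge\sigma^2-2\xi$ for all $j$ is valid.

Run Steps 0 and 1 of the algorithm with $\hat v$ and the common thresholds $\kappa,\kappa-\xi,\kappa-2\xi,\dots$ in turn. Abandon a run after $n^2(L+1)$ moves, and keep the first run that stops. One of these thresholds lies in $(\sigma^2-2\xi,\sigma^2-\xi]$, and its run stops in time by the proof of Proposition IV.1. So the retained run has threshold above $\sigma^2-2\xi$, and it ends at a valid schedule.

At this schedule, let $\hat a$ attain $\hat v_j(s)$, and let $a$ be the coefficient vector of $\epsilon_j(0)$. The vector $a$ is feasible, so (12) gives $\hat a^\top\Gamma\hat a\le\sigma^2+2\xi$. Since $\epsilon_j(0)$ is orthogonal to $P_j(s)$,

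$$\kappa^{-1}\|\hat a-a\|_2^2\le(\hat a-a)^\top\Gamma(\hat a-a)=\hat a^\top\Gamma\hat a-\sigma^2\le2\xi.$$

Every coefficient thus has error at most $\beta/\sqrt8<\beta/2$. Declare $i\to j$ when some coefficient of $\hat a$ on $x_i$ exceeds $\beta/2$ in modulus. This recovers the graph. The most recent sample of $x_i$ with such a coefficient is $x_i(-d_{ji})$.

*b)* Form $M=\lfloor n/2\rfloor$ disjoint pairs of nodes with unit noises, leaving any remaining node isolated. In each pair, put one link $\beta z^{-1}$ and record its source one step late. The records of the pair are independent over time. Depending on the direction of the link, their covariance is

$$\Sigma=\begin{bmatrix}1&\beta\\\beta&1+\beta^2\end{bmatrix}\quad\text{or}\quad\tilde\Sigma=\begin{bmatrix}1+\beta^2&\beta\\\beta&1\end{bmatrix}.$$

Both matrices have determinant one and eigenvalues in $[1/4,4]$. The relative entropy per sample is $\frac12(\operatorname{tr}\Sigma^{-1}\tilde\Sigma-2)=\beta^4/2$.

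Consider the $M$ networks in which exactly one link is reversed. Their graphs are distinct. Each has relative entropy $T\beta^4/2$ from the network with no reversal, and this bounds the mutual information between the data and a uniformly chosen one of them. Fano's inequality gives the claim. ■

## REFERENCES

[1] C. W. J. Granger, "Investigating causal relations by econometric models and cross-spectral methods," *Econometrica*, vol. 37, pp. 424–438, 1969.

[2] D. Materassi and M. V. Salapaka, "On the problem of reconstructing an unknown topology via locality properties of the Wiener filter," *IEEE Trans. Autom. Control*, vol. 57, no. 7, pp. 1765–1777, 2012.

[3] C. J. Quinn, N. Kiyavash, and T. P. Coleman, "Directed information graphs," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, 2015.

[4] M. Dimovska and D. Materassi, "A control theoretic look at Granger causality: Extending topology reconstruction to networks with direct feedthroughs," *IEEE Trans. Autom. Control*, vol. 66, no. 2, 2021.

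[5] M. Dimovska and D. Materassi, "Granger-faithfulness and link orientation in network reconstruction," *IEEE Trans. Control Netw. Syst.*, vol. 9, 2022.

[6] J. Runge, "Discovering contemporaneous and lagged causal relations in autocorrelated nonlinear time series datasets," in *Proc. Conf. Uncertainty Artif. Intell.*, 2020.

[7] O. David *et al.*, "Identifying neural drivers with functional MRI: An electrophysiological validation," *PLoS Biol.*, vol. 6, no. 12, 2008.

[8] V. R. Subramanian, A. Lamperski, and M. V. Salapaka, "Effects of data corruption on network identification using directed information," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[9] W. Trouleau, J. Etesami, M. Grossglauser, N. Kiyavash, and P. Thiran, "Learning Hawkes processes under synchronization noise," in *Proc. Int. Conf. Mach. Learn.*, 2019, pp. 6325–6334.

[10] W. Trouleau, J. Etesami, M. Grossglauser, N. Kiyavash, and P. Thiran, "Cumulants of Hawkes processes are robust to observation noise," in *Proc. Int. Conf. Mach. Learn.*, 2021.

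[11] J. Peters and P. Bühlmann, "Identifiability of Gaussian structural equation models with equal error variances," *Biometrika*, vol. 101, no. 1, pp. 219–228, 2014.

[12] W. Chen, M. Drton, and Y. S. Wang, "On causal discovery with an equal-variance assumption," *Biometrika*, vol. 106, no. 4, 2019, arXiv:1807.03419.

[13] M. Gao and B. Aragam, "Efficient Bayesian network structure learning via local Markov boundary search," in *Adv. Neural Inf. Process. Syst.*, 2021.

[14] M. S. Veedu, D. Deka, and M. V. Salapaka, "Information theoretically optimal sample complexity of learning dynamical directed acyclic graphs," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2024, arXiv:2308.16859.

[15] C. E. Leiserson and J. B. Saxe, "Retiming synchronous circuitry," *Algorithmica*, vol. 6, pp. 5–35, 1991.

[16] E. Arıkan, "Polar coding for the Slepian–Wolf problem based on monotone chain rules," in *Proc. IEEE Int. Symp. Inf. Theory*, 2012.

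[17] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, pp. 385–390, 1980.

[18] D. Dürr and A. Bach, "The Onsager–Machlup function as Lagrangian for the most probable path of a diffusion process," *Commun. Math. Phys.*, vol. 60, pp. 153–170, 1978.

[19] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I: General Theory*, 2nd ed. Berlin, Germany: Springer, 2001.

[20] H. Föllmer, "An entropy approach to the time reversal of diffusion processes," in *Stochastic Differential Systems: Filtering and Control*. Berlin, Germany: Springer, 1985.

[21] M. S. Pinsker, *Information and Information Stability of Random Variables and Processes*. San Francisco, CA, USA: Holden-Day, 1964.

[22] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, no. 82, 2013.
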